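\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\operatorname{sd}}

\title{\LARGE\bf Sample Complexity Bounds for Selecting a Solution of Monotone Stochastic Quasi-Variational Inequalities with Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone Stochastic Quasi-Variational Inequality (SQVI) with quadratic growth can have many solutions. Alizadeh and Jalilzadeh showed that, when the constraint set moves slowly, $\mathcal O(\epsilon^{-2})$ samples bring the iterates within $\epsilon$ of the solution set. We prove that this guarantee cannot be strengthened to approximating one solution determined by the problem, even if the algorithm chooses which one. Let $\mu$ be the growth constant, $L$ the Lipschitz constant, and $\gamma>0$ the rate at which the constraint set moves, and suppose $\theta=\gamma L/\mu<1$. For $L/\mu>9$, every randomized algorithm needs $\Omega(\epsilon^{-2/(1-\theta_-)})$ samples in the worst case over dimensions and bounded-variance oracles, where $\theta_-=(1-3\sqrt{\mu/L})\theta$. A gradient method with exact projections and decreasing batch sizes uses $\mathcal O(\epsilon^{-2/(1-\theta)})$ samples. The two exponents meet as $L/\mu\to\infty$ with $\theta$ fixed. For the same parameters we prove a smaller lower bound, still with exponent above $2$, in a fixed dimension under Gaussian noise. It applies as soon as two independent runs must be accurate and agree with each other.
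\end{abstract}

\section{Introduction}
Variational Inequalities (VIs) describe equilibria over a fixed feasible set, and Quasi-Variational Inequalities (QVIs) let that set depend on the decision. We study the stochastic problem of finding $x^*\in K(x^*)$ with
\begin{align}\label{sqvi}\tag{\bf SQVI}
\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K(x^*).
\end{align}
Here $X\subset\R^n$ is convex and compact, each $K(x)\subseteq X$ is nonempty, closed and convex, and $F(x)=\E[G(x,\xi)]$ is available through samples. The solution set is denoted by $X^*$.

Suppose $F$ is $L$-Lipschitz and the projection onto $K(x)$ is $\gamma$-Lipschitz in $x$. If $F$ is $\mu$-strongly monotone and $\gamma<\mu/L$, the solution is unique and can be computed at a linear rate \cite{NS}; see also \cite{W,MJN}. The stochastic strongly monotone case is treated in \cite{AOJ}. Alizadeh and Jalilzadeh \cite{AJ} replaced strong monotonicity by monotonicity and quadratic growth. Under the condition
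\begin{align}\label{AJcond}
\gamma+\sqrt{1-\mu^2/L^2}<1,
\end{align}
they obtained $\E[\dist(x_T,X^*)]\le\epsilon$ from $\mathcal O(\epsilon^{-2})$ samples. This is the order familiar from strongly monotone problems, but it now measures distance to a set. Different runs may end near different solutions. We ask whether the guarantee can be improved to $\E\|x_T-x^\circ\|\le\epsilon$ for some deterministic solution $x^\circ$ at the same cost.

Earlier work suggests that it might be. For obstacle-type QVIs, the order structure provides minimal and maximal solutions, which are stable \cite{AHR} and, under suitable assumptions, Lipschitz in the data \cite{CW}. The closest work on the algorithmic side is the theory of reproducibility, developed by Ahn et al.\ \cite{Ahn} for convex minimization and by Zhang et al.\ \cite{Zhang} for convex-concave problems. There the feasible set is fixed, and the squared deviation between runs is of order $1/S$ after $S$ samples in the smooth strongly convex case \cite{Ahn}. We know of no earlier lower bound for this question when the set moves. We show that a moving set changes the exponent of $\epsilon$.

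\subsection{Outline of the Paper}
Section \ref{sec:app} describes two uses of a selected solution, and Section \ref{sec:contrib} summarizes the results. Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} proves the main lower bound and states the upper bound and the Gaussian lower bound, whose proofs are in the Appendix. Section \ref{sec:concl} lists the remaining gaps.

\section{Applications}\label{sec:app}
\subsection{Generalized Nash Equilibrium}
Suppose the equilibria of a game solve \eqref{sqvi}. Each player runs an agreed solver on private data and then plays their own block of the output. The data of all players are unbiased for $F$, but their distributions may differ. Even if every output is close to $X^*$, the profile that is played can be far from $X^*$, since it combines blocks of different equilibria. If all outputs are close to one solution $x^\circ$, so is the profile.

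\subsection{Over-parameterized Models}
In over-parameterized problems, such as the regression game of \cite{AJ}, several parameter vectors may solve the problem. It is then natural to require that retraining on fresh data from the same source returns nearly the same vector. This is a weaker requirement than the previous one, since only one sampling distribution is involved.

\section{Contributions}\label{sec:contrib}
Throughout the paper,
\[
\kappa\triangleq L/\mu\ge1,\qquad \theta\triangleq\gamma\kappa\in(0,1),\qquad \theta_-\triangleq(1-3/\sqrt\kappa)\,\theta .
\]
Our main result (Theorem \ref{thm:lower}) is that, for $\kappa>9$, approximating a solution that does not depend on the sampling distribution requires $\Omega(\epsilon^{-2/(1-\theta_-)})$ samples in high dimension. It holds for all randomized algorithms and all selection rules, even when $K$ is fully known. Theorem \ref{thm:upper} gives the upper bound $\mathcal O(\epsilon^{-2/(1-\theta)})$ with exact projections. Thus, for large $\kappa$, the exponent grows from $2$ to infinity as $\theta$ goes from $0$ to $1$, while approaching the set $X^*$ costs $\mathcal O(\epsilon^{-2})$ throughout.

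The main lower bound uses sampling errors that are rare and large. Theorem \ref{thm:gauss} shows that an exponent above $2$ persists without them. For $\kappa>9$, in a dimension independent of $\epsilon$ and with additive Gaussian noise, making two accurate runs agree requires $\Omega(\epsilon^{-4/\log_2(4-2\theta_-)})$ samples. We do not know whether this second exponent is optimal.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Norms are Euclidean, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. For a closed set $A$, $\PP_A[x]$ is the set of points of $A$ nearest to $x$, identified with its only element when $A$ is convex. For a random vector $Z$ we write $\sd(Z)=(\E\|Z-\E Z\|^2)^{1/2}$.

\subsection{Quadratic Growth Property}
\begin{definition}[\cite{AJ}]
The operator $F$ has quadratic growth (QG) with constant $\mu>0$ if each $x\in X$ has a nearest solution $\bar x\in\PP_{X^*}[x]$ with
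$\langle F(x)-F(\bar x),x-\bar x\rangle\ge\mu\|x-\bar x\|^2$.
\end{definition}
In our examples the inequality holds for every nearest solution.

\subsection{Assumptions and Technical Lemmas}
\begin{assumption}\label{as:problem}
(i) $X\subseteq\mathbb B_1$ and $X^*\ne\emptyset$. (ii) $F$ is monotone and $L$-Lipschitz on $X$ and has QG with constant $\mu$. (iii) $\|\PP_{K(x)}[u]-\PP_{K(y)}[u]\|\le\gamma\|x-y\|$ for all $x,y\in X$ and $u\in\R^n$.
\end{assumption}
In \cite{AJ}, part (iii) is stated for $u\in X$ but is applied at gradient steps, which can leave $X$. We require it for all $u$, as in \cite{NS}. This makes the lower bounds stronger.

\begin{assumption}\label{as:oracle}
A call at $x\in X$ returns $G(x,\xi)$ for a fresh independent $\xi$, where $\E[G(x,\xi)]=F(x)$ and $\E\|G(x,\xi)-F(x)\|^2\le\nu^2$ for a given $\nu>0$.
\end{assumption}

An \emph{algorithm with budget $S$} knows $X$, the whole map $K$, and $\mu,L,\gamma,\nu$. It makes at most $S$ adaptive calls and returns $\hat x\in X$. It may be randomized and may perform any measurable computation.

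\begin{definition}[Selection]\label{def:select}
An algorithm \emph{$\epsilon$-selects} if every problem $(X,F,K)$ satisfying Assumption \ref{as:problem}, in any dimension, has a solution $x^\circ$ such that $\E\|\hat x-x^\circ\|\le\epsilon$ for every oracle satisfying Assumption \ref{as:oracle}. The least budget of such an algorithm is $S^*(\epsilon)$.
\end{definition}
The point $x^\circ$ may depend on the problem, the algorithm and $\epsilon$. A lower bound on $S^*$ therefore covers least-norm solutions, limits of noiseless iterations, and any other rule.

The following lemma is used only for the upper bound. Its intermediate inequality \eqref{normal} is essentially the estimate behind the uniqueness results of \cite{NS,W}.

\begin{lemma}\label{lem:proj}
Let $C,C'\subseteq\R^n$ be nonempty, closed and convex, with $\|\PP_C[u]-\PP_{C'}[u]\|\le\delta$ for all $u$. Then $\|\PP_C[u]-\PP_{C'}[u']\|^2\le\|u-u'\|^2+\delta^2$ for all $u,u'$.
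\end{lemma}
\begin{proof}
Put $x=\PP_C[u]$, $x'=\PP_{C'}[u']$, $v=u-x$ and $v'=u'-x'$. For $t>0$ we have $x=\PP_C[x+tv]$ and $x'=\PP_{C'}[x'+tv']$. The point $z_t=\PP_{C'}[x+tv]$ is within $\delta$ of $x$, and monotonicity of $\PP_{C'}$ gives $\langle x-x'+t(v-v'),z_t-x'\rangle\ge0$. Dividing by $t$ and letting $t\to\infty$ yields
\begin{align}\label{normal}
\langle v-v',x-x'\rangle\ge-\delta\|v-v'\|.
\end{align}
Hence $\|u-u'\|^2\ge\|x-x'\|^2-2\delta\|v-v'\|+\|v-v'\|^2\ge\|x-x'\|^2-\delta^2$.
\end{proof}

\section{Proposed Construction}\label{sec:main}
A skew-symmetric term in $F$ affects neither monotonicity nor the inner product in QG. Combined with a moving constraint, however, it can subtract almost $\gamma L$ times the identity from the equation that defines the solutions. Both lower bounds start from this observation.

Replacing $(X,F,K)$ by $(X/R',\,\mu F(R'\cdot)/R',\,K(R'\cdot)/R')$ multiplies the growth and Lipschitz constants by $\mu$, preserves $\gamma$, and changes $\epsilon$ and $\nu$ by constant factors. In the lower-bound proofs we may therefore take $\mu=1$ and $L=\kappa$, and allow $X$ any radius that depends only on $\kappa$ and $\gamma$. For $\kappa>9$, set
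\[
s\triangleq\sqrt\kappa,\qquad \ell\triangleq\kappa-2s-2>0,\qquad \rho\triangleq\gamma\ell\in(0,1).
\]
Since $(1-2/s-2/s^2)(1-1/s)=1-3/s+2/s^3$, we have
\begin{align}\label{slack}
0<\theta_-<\rho(1-1/s).
\end{align}

\begin{definition}\label{def:core}
A map $H:\R^d\to\R^d$ is a \emph{core} for a nonempty compact set $A$ if
\begin{enumerate}
\item[(a)] $H$ is $(2s+1)$-Lipschitz;
\item[(b)] $\langle H(a)-H(a'),a-a'\rangle\ge-\rho\|a-a'\|^2$ for all $a,a'$;
\item[(c)] $H=0$ on $A$, and $\langle H(a),a-\bar a\rangle\ge(1-\rho)\|a-\bar a\|^2$ for all $a$ and all $\bar a\in\PP_A[a]$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:embed}
Let $H$ be a core for $A\subseteq\mathbb B_R$. On $X=\mathbb B_R\times\mathbb B_{2R}\subset\R^{2d}$ define
\begin{align}\label{embed}
F(a,b)=\big(H(a)+\rho a+\ell b,\ b-\ell a\big),\qquad K(a,b)=\{(v,\gamma(v-a)):v\in\mathbb B_R\}.
\end{align}
Then $X^*=A\times\{0\}$, and Assumption \ref{as:problem}(ii)--(iii) holds with $\mu=1$ and $L=\kappa$.
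\end{lemma}
\begin{proof}
We have $K(x)\subseteq X$ because $\gamma<1$. Moreover $K(a,b)=(0,-\gamma a)+K_0$ for a fixed compact convex set $K_0$, so
$\PP_{K(a,b)}[u]=u-(I-\PP_{K_0})[u+(0,\gamma a)]$. Part (iii) follows because $I-\PP_{K_0}$ is nonexpansive.

A point $(a,b)\in X$ lies in $K(a,b)$ exactly when $b=0$. At such a point \eqref{sqvi} reads
\[
\langle H(a)+\rho a-\gamma\ell a,\,v-a\rangle=\langle H(a),v-a\rangle\ge0,\quad\forall v\in\mathbb B_R.
\]
This holds if $a\in A$, and by (c) it fails at $v=\bar a$ if $a\notin A$. Thus $X^*=A\times\{0\}$.

The Lipschitz constant of $F$ is at most $(2s+1)+1+\ell=\kappa$. Finally,
\[
\langle F(x)-F(x'),x-x'\rangle=\langle H(a)-H(a'),a-a'\rangle+\rho\|a-a'\|^2+\|b-b'\|^2.
\]
This is nonnegative by (b). By (c), it is at least $\|x-x'\|^2$ when $x'=(\bar a,0)$.
\end{proof}

\subsection{Lower Bound Analysis}
We construct a core with two almost invariant subspaces such that no solution is close to both. The invariance error $\delta$ will be polynomially smaller than the separation $\Delta$. Define
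\[
r\triangleq\frac{\theta_-}{1-1/s},\qquad c\triangleq\min\{r,\rho-r\},\qquad \lambda\triangleq\frac{s}{s-1},\qquad \omega\triangleq\frac{s-1}{s-r}.
\]
By \eqref{slack}, $0<r<\rho$, so $0<c<1/2$ and $\omega<1$. Also
$\log(\lambda\omega)=\log\frac{s}{s-r}\ge\frac rs=\frac{\theta_-}{s-1}\ge\theta_-\log\lambda$. Hence
\begin{align}\label{exponent}
\lambda\omega>1,\qquad \lambda^{-1}\le\omega^{1/(1-\theta_-)}.
\end{align}

\begin{lemma}\label{lem:chain}
Let $R=2/\sqrt{1-\omega^2}$, $\delta=cs\lambda^{1-m}$ and $\Delta=c\,\omega^{m-1}$, where the integer $m$ is large enough that $\delta\le c\Delta/2$. There are a segment $A\subseteq\mathbb B_R\subset\R^{2m}$, a core $H$ for $A$, and $m$-dimensional subspaces $E_0,E_1$ such that
\begin{enumerate}
\item[(i)] $\dist(H(z),E_j)\le\delta$ for all $z\in E_j$ and $j=0,1$;
\item[(ii)] $\dist(p,E_0)+\dist(p,E_1)\ge\Delta/2$ for all $p\in A$.
\end{enumerate}
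\end{lemma}
\begin{proof}
Let $J$ be the shift on $\R^m$, with $Je_k=e_{k+1}$ for $k<m$ and $Je_m=0$. Put
\[
B_1=(1-r)I+(s-1)(I-J),\qquad B_2=-rI+s(I-J),\qquad W=\operatorname{diag}(c\lambda^{k-m})_{k=1}^m .
\]
The matrix $I-J$ is monotone, $\|B_1\|,\|B_2\|\le2s-r$, and $\|W\|=c$. From $WJ=\lambda JW$ we get $WB_1=B_2W$.

Let $y^*=(\omega^{k-1})_{k=1}^m$ and $w^*=Wy^*$. Then $B_1y^*=(s-r)e_1$, so
\begin{align}\label{wstar}
\|B_2w^*\|=(s-r)\|We_1\|\le\delta,\qquad \|w^*\|\ge w^*_m=\Delta.
\end{align}
Let $\Sigma$ be the segment $[0,w^*]$ and let $A=\{y^*\}\times\Sigma\subseteq\mathbb B_R$. Write $h(w)=w-\PP_\Sigma[w]$. For $t\ge0$ set
\[
\psi(w,t)=\max\{\|h(w)\|-t,0\}\,\frac{h(w)}{\|h(w)\|},
\]
with value $0$ when $h(w)=0$. The map $\psi(\cdot,t)$ is the identity minus the projection onto the closed $t$-neighborhood of $\Sigma$. So $\psi$ is monotone and nonexpansive in $w$, and the formula shows that it is $1$-Lipschitz in $t$. Define
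\[
H(y,w)=\Big(B_1(y-y^*),\ \ B_2h(w)+\psi\big(w,c\|y-y^*\|\big)\Big).
\]

We first check that $H$ is a core. Since $h$ is nonexpansive, $H$ has Lipschitz constant at most $(2s-r)+(1+c)\le2s+1$, which is (a). Differences of points of $\Sigma$ are multiples of $w^*$, so \eqref{wstar} shows that $B_2\PP_\Sigma$ is $(\delta/\Delta)$-Lipschitz. For $z=(y,w)$ and $z'=(y',w')$ it follows that
\begin{align*}
\langle H(z)-H(z'),z-z'\rangle&\ge-(r+\delta/\Delta)\|w-w'\|^2-c\|y-y'\|\|w-w'\|\\
&\ge-(r+c)\|z-z'\|^2 .
\end{align*}
As $r+c\le\rho$, this is (b). Clearly $H=0$ on $A$. With $\bar z=\PP_A[z]$, $u=y-y^*$ and $h=h(w)$, we have $z-\bar z=(u,h)$ and
\begin{align*}
\langle H(z),z-\bar z\rangle&\ge(1-r)\|u\|^2-r\|h\|^2+\|h\|(\|h\|-c\|u\|)\\
&\ge(1-r-c/2)\|z-\bar z\|^2 .
\end{align*}
This gives (c).

Take $E_0=\{(y,0):y\in\R^m\}$ and $E_1=\{(y,Wy):y\in\R^m\}$. Since $h(0)=0$, $H$ maps $E_0$ into itself. On $E_1$ we have $\|h(Wy)\|\le\|Wy-w^*\|\le c\|u\|$, so the term $\psi$ vanishes and
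\[
H(y,Wy)=(B_1u,\,WB_1u)+\big(0,\,B_2(w^*-\PP_\Sigma[Wy])\big).
\]
The first vector lies in $E_1$, and the second has norm at most $\delta$. This proves (i).

Finally, let $p=(y^*,tw^*)$ with $t\in[0,1]$. Then $\dist(p,E_0)\ge t\Delta$. The map $(y,w)\mapsto w-Wy$ vanishes on $E_1$ and has norm at most $2$, so $\dist(p,E_1)\ge(1-t)\Delta/2$. This proves (ii).
\end{proof}

To apply the lemma to arbitrary algorithms we use two known devices: a random rotation, as in \cite{WS,CDHS}, and an oracle that reveals information only on a rare event, as in \cite{Arj}.

\begin{theorem}\label{thm:lower}
Let $\kappa>9$ and $0<\theta<1$. There are $c_0,\epsilon_0>0$, depending only on $\mu,L,\gamma$, such that
\[
S^*(\epsilon)\ge c_0\,\nu^2\,\epsilon^{-2/(1-\theta_-)},\qquad 0<\epsilon\le\epsilon_0 .
\]
The bound holds already for problems in which $K(x)$ is a fixed set translated linearly in $x$, $X^*$ is a segment, and the dimension is polynomial in $1/\epsilon$ for fixed $\mu,L,\gamma,\nu$.
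\end{theorem}
\begin{proof}
Let $m$ be the largest integer with $\Delta=c\,\omega^{m-1}\ge14\epsilon$. Since $\lambda\omega>1$, Lemma \ref{lem:chain} applies when $\epsilon$ is small. By maximality of $m$ and \eqref{exponent},
\[
\delta\le cs\lambda\,(14\epsilon/c)^{1/(1-\theta_-)}.
\]
It thus suffices to show that an algorithm with budget $S\le\nu^2/(16\delta^2)$ cannot $\epsilon$-select. Suppose that it does.

{\bf The problems.} For $U\in\R^{d\times2m}$ with orthonormal columns, let
\[
H_U(a)=UH(U^\top a)+a-UU^\top a .
\]
This is the direct sum of a copy of $H$ and an identity map, so it is a core for $UA$. Let $F_U$ be the operator given by \eqref{embed}. Neither $X$ nor $K$ depends on $U$.

{\bf Two oracles for each problem.} For $j=0,1$, let $\Pi_j$ be the orthogonal projector onto $E_j$, and put
\[
\tilde H_{U,j}(a)=U\Pi_jH(\Pi_jU^\top a)+a-U\Pi_jU^\top a .
\]
Let $\tilde F_{U,j}$ be obtained from $\tilde H_{U,j}$ by the formula in \eqref{embed}. It depends on $U$ only through $U\Pi_j$. With $x=(a,b)$ and $z=U^\top a$, Lemma \ref{lem:chain}(i) gives
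\[
\|F_U(x)-\tilde F_{U,j}(x)\|=\|H(z)-\Pi_jH(\Pi_jz)-(z-\Pi_jz)\|\le\delta+(2s+2)\dist(z,E_j).
\]
Call $x$ \emph{$j$-good} if $\dist(z,E_j)\le\delta/(2s+2)$. Let $D_j(x)=\tilde F_{U,j}(x)-F_U(x)$ at $j$-good points and $D_j(x)=0$ elsewhere, so that $\|D_j\|\le2\delta$. Define
\[
G_j(x,\xi)=F_U(x)+\xi D_j(x),\qquad \mathbb P(\xi=1)=\tfrac{4S}{4S+1},\quad \mathbb P(\xi=-4S)=\tfrac1{4S+1}.
\]
Then $\E\xi=0$ and $\E\xi^2=4S$. The variance of $G_j$ is at most $16S\delta^2\le\nu^2$, so both $G_0$ and $G_1$ satisfy Assumption \ref{as:oracle} for the same operator $F_U$.

{\bf Choice of $U$.} Draw $U$ uniformly at random. Consider the \emph{auxiliary run} $j$, in which every call is answered by $\tilde F_{U,j}$. Its queries and output are determined by $U\Pi_j$ and the internal randomness of the algorithm. Given these, $U$ maps each vector of an orthonormal basis of $E_j^\perp$ to a uniform unit vector in the $(d-m)$-dimensional space $(UE_j)^\perp$. Hence each query, and the output, satisfies
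\[
\E[\dist(U^\top a,E_j)^2]\le\frac{mR^2}{d-m}.
\]
Take $d=2m+\lceil8(S+1)mR^2(2s+2)^2/\delta^2\rceil$, which is polynomial in $1/\epsilon$. By Markov's inequality and a union bound, auxiliary run $j$ contains a point that is not $j$-good with probability at most $1/8$. Averaging over $U$, we can fix one $U$ for which this probability is at most $1/4$ for both values of $j$.

{\bf Contradiction.} Let $x^\circ=(Up,0)$, with $p\in A$, be the solution that Definition \ref{def:select} assigns to $F_U$. Run the algorithm with $G_j$ and the same internal randomness as auxiliary run $j$. With probability at least $1/2$, every draw of $\xi$ equals $1$ and every point of the auxiliary run is $j$-good. On this event the two runs coincide, by induction on the calls, so $\hat x$ is $j$-good. Also $\|\hat x-x^\circ\|\le3\epsilon$ with probability at least $2/3$. The two events intersect. Since $s>3$ and $\delta\le\Delta/4$,
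\[
\dist(p,E_j)\le3\epsilon+\frac{\delta}{2s+2}\le\frac{3\Delta}{14}+\frac{\Delta}{32}<\frac\Delta4,\qquad j=0,1 .
\]
This contradicts Lemma \ref{lem:chain}(ii).
\end{proof}

\subsection{Gradient Approach}
The lower bound is nearly attained by the gradient iteration of \cite{AJ}, with exact projections and no retraction. The important change is the batch schedule. Increasing batches suit the distance to $X^*$, because early errors are forgotten. Early errors do affect which solution is reached, so here the largest batches come first.

\begin{algorithm}[H]
\caption{Gradient method with decreasing batches}\label{alg}
{\bf Input:} $x_0=\PP_X[0]$, $\eta=\gamma/L$, $\Gamma=\sqrt{1+2\gamma^2}$, $T\ge1$, $N>0$;\\
{\bf for $k=0,\dots,T-1$ do}\\
\mbox{}\quad(1) $N_k\gets\lceil N\Gamma^{T-1-k}\rceil$;\\
\mbox{}\quad(2) $x_{k+1}\gets\PP_{K(x_k)}\big[x_k-\frac{\eta}{N_k}\sum_{i=1}^{N_k}G(x_k,\xi_{i,k})\big]$;\\
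{\bf end for}\\
{\bf Output:} $x_T$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:problem} and \ref{as:oracle} hold with $0<\theta<1$. The noiseless version of Algorithm \ref{alg} converges to a solution $x^\circ$. For every $\epsilon\in(0,1/2)$ there are $T$ and $N$, depending only on $\epsilon,\mu,L,\gamma,\nu$, such that $\E\|x_T-x^\circ\|\le\epsilon$ and
\[
\sum_{k=0}^{T-1}N_k\le C_0\Big(\log\frac1\epsilon+\nu^2\epsilon^{-2/(1-\theta)}\Big),
\]
where $C_0$ depends only on $\mu,L,\gamma$.
\end{theorem}
The proof is in Appendix \ref{app:upper}. Together, the two theorems locate the exponent.

\begin{corollary}[Selection exponent]\label{cor}
For $\kappa>9$, $0<\theta<1$ and fixed $\nu>0$,
\[
\frac2{1-\theta_-}\le\liminf_{\epsilon\to0}\frac{\log S^*(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log S^*(\epsilon)}{\log(1/\epsilon)}\le\frac2{1-\theta}.
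\]
(i) For fixed $\theta$, the lower bound tends to the upper bound as $\kappa\to\infty$.\\
(ii) Under condition \eqref{AJcond}, both bounds exceed $2$ and equal $2+2\theta\,(1+\mathcal O(\kappa^{-1/2}))$.
\end{corollary}
\begin{proof}
The display follows from Theorems \ref{thm:lower} and \ref{thm:upper}, and (i) holds because $\theta_-\to\theta$. Condition \eqref{AJcond} implies $\gamma<\kappa^{-2}$, so $\theta<1/\kappa$. Both bounds then lie between $2+2\theta(1-3/\sqrt\kappa)$ and $2+2\theta/(1-1/\kappa)$.
\end{proof}

\begin{remark}\label{rem}
The larger exponent needs both non-uniqueness and a moving set. For every $\theta<1$, reaching $\E[\dist(x_T,X^*)]\le\epsilon$ takes $\mathcal O(\epsilon^{-2})$ samples (Appendix \ref{app:upper}), and this is selection when the solution is unique. If $K$ is constant, Theorem \ref{thm:upper} applies with arbitrarily small $\gamma$, so selection takes $\epsilon^{-2-o(1)}$ samples.
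\end{remark}

\subsection{Gaussian Noise in a Fixed Dimension}
Theorem \ref{thm:lower} compares two oracles in a growing dimension. We now fix the dimension and use the single oracle
\begin{align}\label{gauss}
G(x,\xi)=F(x)+\xi,\qquad \xi\sim\mathcal N(0,\nu^2I/n).
\end{align}
The obstruction in this case is geometric. The solution set of a monotone VI is convex, but Lemma \ref{lem:embed} allows the solution set of a monotone QVI to be a fractal arc. We deform such a problem along two closed loops, one of which forces the selected solution to travel along the arc.

\begin{theorem}\label{thm:gauss}
Let $\kappa>9$, $0<\theta<1$ and $q=\log_2(4-2\theta_-)\in(1,2)$. There are a dimension $n$, constants $c_1,\epsilon_1>0$, and a family of problems in $\R^n$ satisfying Assumption \ref{as:problem}, all depending only on $\mu,L,\gamma$, with the following properties.
\begin{enumerate}
\item[(i)] The problems share $X$ and $K$, and each solution set is an arc of Hausdorff dimension $2/q$.
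\item[(ii)] Let $0<\epsilon\le\epsilon_1$. Suppose an algorithm with budget $S$ and oracle \eqref{gauss} satisfies $\E\|\hat x-x^\circ\|\le\epsilon$ on each problem of the family, for some solution $x^\circ$ of that problem. Then $S\ge c_1\nu^2\epsilon^{-4/q}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:gauss}.

\begin{corollary}[Agreement of independent runs]
In the setting of Theorem \ref{thm:gauss}, let $\hat x,\hat x'$ be the outputs of two independent runs. If $\E[\dist(\hat x,X^*)]\le\epsilon$ and $\E\|\hat x-\hat x'\|\le\epsilon$ on every problem of the family, and $\epsilon\le\epsilon_1/2$, then $S\ge c_1\nu^2(2\epsilon)^{-4/q}$.
\end{corollary}
\begin{proof}
Some value $x'$ of $\hat x'$ satisfies $\E\|\hat x-x'\|+\dist(x',X^*)\le2\epsilon$. Apply Theorem \ref{thm:gauss} with $x^\circ\in\PP_{X^*}[x']$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For monotone SQVIs with quadratic growth, $L/\mu>9$ and $0<\gamma<\mu/L$, the $\mathcal O(\epsilon^{-2})$ guarantee for the distance to the solution set does not extend to any rule for selecting a solution. Over all dimensions and bounded-variance oracles, the exponent of selection tends to $2/(1-\theta)$ as $L/\mu\to\infty$ with $\theta=\gamma L/\mu$ fixed. Two gaps remain. We have not determined the exact exponent at a finite condition number, and our lower bounds do not cover $L/\mu\le9$. For Gaussian noise in a fixed, sufficiently large dimension, we have only placed the exponent between $4/\log_2(4-2\theta_-)$ and $2/(1-\theta)$.

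\begin{thebibliography}{99}\small
\bibitem{Ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598, 2022.
\bibitem{AJ} Z. Alizadeh and A. Jalilzadeh. Convergence analysis of non-strongly-monotone stochastic quasi-variational inequalities. arXiv:2401.03076, 2024.
\bibitem{AOJ} Z. Alizadeh, B. M. Otero, and A. Jalilzadeh. An inexact variance-reduced method for stochastic quasi-variational inequality problems with an application in healthcare. \emph{Winter Simulation Conference}, 2022.
\bibitem{AHR} A. Alphonse, M. Hinterm\"uller, and C. N. Rautenberg. Stability of the solution set of quasi-variational inequalities and optimal control. arXiv:1904.06231, 2019.
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
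\bibitem{Asp} E. Asplund. \v Ceby\v sev sets in Hilbert space. \emph{Trans. Amer. Math. Soc.}, 144, 1969.
\bibitem{Ass} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CW} C. Christof and G. Wachsmuth. Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities. arXiv:2105.05895, 2021.
\bibitem{HRS} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{Kah} J.-P. Kahane. H\'elices et quasi-h\'elices. In \emph{Mathematical Analysis and Applications, Part B}. Academic Press, 1981.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
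\bibitem{Mic} E. Michael. Paraconvex sets. \emph{Math. Scand.}, 7, 1959.
\bibitem{MJN} N. Mijajlovi\'c, M. Ja\'cimovi\'c, and M. A. Noor. Gradient-type projection methods for quasi-variational inequalities. \emph{Optim. Lett.}, 13, 2019.
\bibitem{NS} Yu. Nesterov and L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. \emph{Discrete Contin. Dyn. Syst.}, 31, 2011.
\bibitem{Tal} M. Talagrand. Approximating a helix in finitely many dimensions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 28, 1992.
\bibitem{W} G. Wachsmuth. Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. arXiv:1909.02934, 2019.
\bibitem{WW} L. R. Williams and J. H. Wells. $L^p$ inequalities. \emph{J. Math. Anal. Appl.}, 64, 1978.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
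\bibitem{Zhang} L. Zhang, J. Yang, A. Karbasi, and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. arXiv:2310.17759, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Gradient Method}\label{app:upper}
{\bf Proof of Theorem \ref{thm:upper}.}
We compare the noisy and noiseless trajectories, as is usual in stability analysis \cite{HRS,Ahn}. Let $\mathcal T(x)=\PP_{K(x)}[x-\eta F(x)]$. This map is continuous and its fixed points are the solutions, so $X^*$ is closed. Put
\[
\beta^2\triangleq1-2\eta\mu+\eta^2L^2+\gamma^2=1-2\gamma^2\,\frac{1-\theta}{\theta}.
\]
Then $1>\beta^2\ge1-2\gamma+2\gamma^2\ge1/2$. If $\bar x$ is the nearest solution provided by QG, Lemma \ref{lem:proj} gives
\begin{align}\label{contract}
\|\mathcal T(x)-\bar x\|^2\le\|x-\bar x-\eta(F(x)-F(\bar x))\|^2+\gamma^2\|x-\bar x\|^2\le\beta^2\|x-\bar x\|^2.
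\end{align}
Let $z_0=x_0$ and $z_{k+1}=\mathcal T(z_k)$. By \eqref{contract}, $\dist(z_k,X^*)\le2\beta^k$ and $\|z_{k+1}-z_k\|\le4\beta^k$. So $z_k$ converges to a solution $x^\circ$, which does not depend on the oracle, and $\|z_T-x^\circ\|\le4\beta^T/(1-\beta)$. Let $T$ be the least positive integer for which this bound is at most $\epsilon/2$.

Monotonicity and $\eta L=\gamma$ give $\|x-z-\eta(F(x)-F(z))\|^2\le(1+\gamma^2)\|x-z\|^2$. The sampling error is conditionally centered, so Lemma \ref{lem:proj} yields
\[
\E\|x_{k+1}-z_{k+1}\|^2\le\Gamma^2\,\E\|x_k-z_k\|^2+\frac{\eta^2\nu^2}{N_k}.
\]
Consequently,
\[
\E\|x_T-z_T\|^2\le\sum_{k=0}^{T-1}\Gamma^{2(T-1-k)}\frac{\eta^2\nu^2}{N_k}\le\frac{\eta^2\nu^2\Gamma^T}{N(\Gamma-1)}.
\]
Choose $N$ so that the right side equals $\epsilon^2/4$. Then $\E\|x_T-x^\circ\|\le\epsilon$ and
\[
\sum_{k=0}^{T-1}N_k\le T+\frac{4\eta^2\nu^2\,\Gamma^{2T}}{(\Gamma-1)^2\epsilon^2}.
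\]
Finally, $\log\Gamma^2\le2\gamma^2\le\frac{\theta}{1-\theta}\log\beta^{-2}$ and $\beta^{-T}=\mathcal O(1/\epsilon)$. Hence $T=\mathcal O(\log(1/\epsilon))$ and $\Gamma^{2T}=\mathcal O(\epsilon^{-2\theta/(1-\theta)})$, which proves the theorem. \qed

\medskip
For Remark \ref{rem}, adding the sampling error to \eqref{contract} gives
\[
\E[\dist(x_{k+1},X^*)^2]\le\beta^2\,\E[\dist(x_k,X^*)^2]+\eta^2\nu^2/N_k.
\]
The increasing schedule $N_k=\lceil N\beta^{T-1-k}\rceil$ uses at most $T+N/(1-\beta)$ samples and has final mean squared distance at most $4\beta^{2T}+\eta^2\nu^2/(N(1-\beta))$. So $N=\mathcal O(\nu^2\epsilon^{-2})$ and $T=\mathcal O(\log(1/\epsilon))$ suffice.

\section{Gaussian Noise}\label{app:gauss}
We first attach a monotone map to any set that is nearly convex in a mean-square sense. The hypothesis is a variant of Michael's paraconvexity \cite{Mic}. The map is built from Asplund's function \cite{Asp} by a regularization of Lasry--Lions type \cite{LL}.

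\begin{lemma}\label{lem:Y}
Let $\hat A$ be a nonempty closed subset of a Euclidean space, with $\dist(\E Z,\hat A)\le\alpha\sd(Z)$ for every finitely supported random vector $Z\in\hat A$. For $\tau\in(0,1)$ there is a monotone, $(1/\tau)$-Lipschitz map $Y$ that fixes each point of $\hat A$, commutes with every isometry mapping $\hat A$ onto itself, and satisfies
\begin{align}\label{Ygrowth}
2\langle Y(a)-p,a-p\rangle\ge\|a-p\|^2+\frac{\dist(a,\hat A)^2}{\alpha^2+\tau}\qquad\text{for all $a$ and all $p\in\hat A$.}
\end{align}
\end{lemma}
\begin{proof}
The function $\Psi(y)=\max_{p\in\hat A}\{\langle y,p\rangle-\|p\|^2/2\}$ is finite and convex. Locally the maximum can be restricted to a compact set, so the subdifferential formula for a maximum gives $\partial\Psi(y)=\operatorname{conv}\PP_{\hat A}[y]$. Let $Y=(\tau I+(1-\tau)\partial\Psi)^{-1}$. As the inverse of the subdifferential of a $\tau$-strongly convex function, $Y$ is everywhere defined, monotone and $(1/\tau)$-Lipschitz. The equation $y=Y(a)$ means
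\[
a=\tau y+(1-\tau)\E Z\quad\text{for some finitely supported }Z\in\PP_{\hat A}[y].
\]
This description shows that $Y$ fixes $\hat A$ and commutes with its isometries.

Put $v=y-\E Z$. Then $\|y-p\|^2\ge\E\|y-Z\|^2=\|v\|^2+\sd(Z)^2$ and $y-a=(1-\tau)v$. Therefore
\[
2\langle y-p,a-p\rangle=\|a-p\|^2+\|y-p\|^2-\|y-a\|^2\ge\|a-p\|^2+\sd(Z)^2+\tau\|v\|^2 .
\]
On the other hand, by the Cauchy--Schwarz inequality,
\[
\dist(a,\hat A)^2\le(\alpha\sd(Z)+\tau\|v\|)^2\le(\alpha^2+\tau)(\sd(Z)^2+\tau\|v\|^2).
\]
Combining the two estimates proves \eqref{Ygrowth}.
\end{proof}

Next we need a rough periodic curve. Part (i) below is a periodic version of the classical snowflake embeddings \cite{Kah,Ass,Tal}, and \eqref{moment} is an interpolation inequality of the type proved in \cite{WW}. We include the proofs. We identify $\mathbb C^k$ with $\R^{2k}$.

\begin{lemma}\label{lem:curve}
Let $1<q<2$ and $\alpha_1>\sqrt{2^{2-q}-1}$. There are an odd integer $k$, constants $h_0,C>0$, and a continuous $2\pi$-periodic map $g:\R\to\mathbb C^k$ with $g(-u)=\overline{g(u)}$, such that
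\begin{enumerate}
\item[(i)] $\frac12|u-v|^{q/2}\le\|g(u)-g(v)\|\le2|u-v|^{q/2}$ whenever $|u-v|\le h_0$;
\item[(ii)] $\|\E g(u)-g(\E u)\|\le\alpha_1\sd(g(u))+C\sd(u)$ for every finitely supported real random variable $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a large integer $B$, let $g$ have the coordinates
\[
g_l(u)=l^{-1/2}\sum_{j\ge0}(lB^j)^{-q/2}e^{\mathrm i\,lB^ju},\qquad l=B,\dots,B^2-1,
\]
and one further zero coordinate, so that $k$ is odd. Let $\phi(t)=t^{-q/2}|e^{\mathrm it}-1|$ and $b=1-q/2$. Then $\phi(t)\le2\min\{t,1/t\}^b$. For $h=|u-v|\in(0,B^{-2}]$, the $j$th term of $g_l(u)-g_l(v)$ has modulus $l^{-1/2}h^{q/2}\phi(lB^jh)$.

Expand $h^{-q}\|g(u)-g(v)\|^2$ into diagonal and cross terms. For each $l$, at most one of the numbers $lB^jh$ lies in $(B^{-1/2},B^{1/2})$, and the values of $\phi$ at the others sum to $\mathcal O(B^{-b/2})$. The cross terms therefore total $\mathcal O(B^{-b/2}\log B)$. The diagonal part $\sum_{l,j}l^{-1}\phi(lB^jh)^2$ is a left Riemann sum for $\int_{Bh}^\infty\phi(t)^2\,dt/t$, in which the cell starting at $t$ has length at most $t/B$. Its step function is dominated by a constant times $\min\{t,1/t\}^{2b}/t$, and $Bh\le1/B$. By dominated convergence, the diagonal part tends to $\int_0^\infty\phi(t)^2\,dt/t\in(0,\infty)$ as $B\to\infty$, uniformly in $h\le B^{-2}$.

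Given $\zeta\in(0,1/2)$, we may thus fix $B$, set $h_0=B^{-2}$, and rescale $g$ so that
\[
\big|\,\|g(u)-g(v)\|^2-|u-v|^q\big|\le\zeta|u-v|^q\qquad\text{for }|u-v|\le h_0 .
\]
This gives (i). Since $g$ is bounded and $q<2$, the inequality holds for all $u,v$ once a term $C'|u-v|^2$ is added on the right.

Let $u'$ be an independent copy of $u$. The operator $f\mapsto\frac12\E_{u'}[f(u,u')-f(u',u)]$ has norm at most $1$ between $L^1$ spaces. Its adjoint is $\varphi\mapsto\frac12(\varphi(u)-\varphi(u'))$, so it has norm at most $2^{-1/2}$ between $L^2$ spaces. By the Riesz--Thorin theorem its $L^q$ norm is at most $2^{1/q-1}$. Taking $f=u-u'$ gives
\begin{align}\label{moment}
\E|u-\E u|^q\le2^{1-q}\,\E|u-u'|^q .
\end{align}
Since $\E\|g(u)-g(u')\|^2=2\sd(g(u))^2$, it follows that
\begin{align*}
\sd(g(u))^2+\|\E g(u)-g(\E u)\|^2&=\E\|g(u)-g(\E u)\|^2\\
&\le\tfrac{1+\zeta}{1-\zeta}\,2^{2-q}\sd(g(u))^2+C''\sd(u)^2 .
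\end{align*}
For small enough $\zeta$ this implies (ii).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:gauss}.}
Let $\tau=\rho/(2s)$. We have $2^{2-q}-1=\theta_-/(2-\theta_-)$. The function $x/(2-x)$ has derivative at least $1/2$ on $[0,1]$, and $\rho-\theta_->\rho/s$ by \eqref{slack}. We can therefore choose $\alpha_1>\sqrt{2^{2-q}-1}$ with $\alpha_1^2+\tau<\rho/(2-\rho)$. Take $g$ from Lemma \ref{lem:curve}.

{\bf The arcs.} Let $\chi$ equal $1$ on $[-4\pi,4\pi]$ and decrease linearly to $0$ at $\pm5\pi$. For a small $\sigma\in(0,1)$ with $\sigma\|g\|_\infty\le1$, define
\[
A_t=\big\{(v,\ \sigma\chi(v)g(v-t)):|v|\le5\pi\big\},\qquad \hat A=\{(t/\sigma,p):t\in\R,\ p\in A_t\}.
\]
The parametrization of $A_t$ is injective and $(q/2)$-H\"older. By Lemma \ref{lem:curve}(i), it satisfies the reverse H\"older bound on short intervals where $\chi=1$. Hence $A_t$ is an arc of Hausdorff dimension $2/q$.

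The set $\hat A$ is closed. Let $Z\in\hat A$ be finitely supported, with random parameters $(t,v)$, and put $u=v-t$ and $\chi_0=\chi(\E v)$. The vectors $\chi(v)g(u)$ and $\chi_0g(u)$ differ by at most $\|g\|_\infty\sd(v)$ in $L^2$. Compare $\E Z$ with the point of $\hat A$ that has parameters $(\E t,\E v)$. By Lemma \ref{lem:curve}(ii),
\begin{align*}
\dist(\E Z,\hat A)&\le\sigma\chi_0\|\E g(u)-g(\E u)\|+\sigma\|g\|_\infty\sd(v)\\
&\le\alpha_1\sd\big(\sigma\chi(v)g(u)\big)+C_1\sigma\big(\sd(v)+\sd(t)\big)\le\alpha\sd(Z),
\end{align*}
where $C_1$ does not depend on $\sigma$ and $\alpha=\alpha_1+2C_1\sigma$. Fix $\sigma$ so small that
\begin{align}\label{sigma}
(1+4\sigma^2)(\alpha^2+\tau)\le\rho/(2-\rho).
\end{align}

Each point of $A_{t'}$ is within $2|t-t'|$ of $A_t$. Indeed, if its parameter is $v'$, let $v$ be the point of $[-5\pi,5\pi]$ nearest to $v'+t-t'$. Then $|v-v'|\le|t-t'|$, and $\chi(v)g(v-t)=\chi(v)g(v'-t')$ because either $v-t=v'-t'$ or $\chi(v)=0$. The claim follows since $\chi$ is $1$-Lipschitz. By the Cauchy--Schwarz inequality, we obtain
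\begin{align}\label{slice}
\dist(a,A_t)^2\le(1+4\sigma^2)\dist\big((t/\sigma,a),\hat A\big)^2 .
\end{align}

{\bf The cores.} Take $Y$ from Lemma \ref{lem:Y}. Let $Y_t(a)$ be $Y(t/\sigma,a)$ with its first coordinate deleted, and set $H_t=\rho(Y_t-I)$. The map $Y_t$ is monotone, is $(1/\tau)$-Lipschitz, and fixes $A_t$. So $H_t$ satisfies (a) and (b) of Definition \ref{def:core} and vanishes on $A_t$. For $\bar a\in\PP_{A_t}[a]$, apply \eqref{Ygrowth} to $(t/\sigma,a)$ and $(t/\sigma,\bar a)$. With \eqref{sigma} and \eqref{slice}, this gives $\langle Y_t(a)-\bar a,a-\bar a\rangle\ge\|a-\bar a\|^2/\rho$, which is the inequality in (c). Thus $H_t$ is a core for $A_t$.

{\bf Two loops.} Since $\hat A$ is periodic in its first coordinate, $H_{2\pi}=H_0$. The first loop is $(H_t)_{t\in[0,2\pi]}$.

The orthogonal involution $Q(v,z)=(-v,\overline z)$ maps $A_t$ onto $A_{-t}$. So $(t/\sigma,a)\mapsto(-t/\sigma,Qa)$ preserves $\hat A$, and $H_0$ commutes with $Q$. As $k$ is odd, $\det Q=1$, and there is a smooth path of rotations $Q_t$ with $Q_0=I$ and $Q_{2\pi}=Q$. The second loop is $(Q_tH_0Q_t^\top)_{t\in[0,2\pi]}$. Its members are cores for the arcs $Q_tA_0$, and it also starts and ends at $H_0$.

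Apply Lemma \ref{lem:embed} to both loops with a common radius $R$. This defines the family and proves (i).

{\bf Neighboring problems.} Let $M=\lfloor(\sigma/(32\epsilon))^{2/q}\rfloor$ and $t_j=2\pi j/M$ for $j=0,\dots,M$. Along either loop the operator is Lipschitz in $t$, uniformly on $X$. So the operators at $t_j$ and $t_{j+1}$ differ by at most $C_2/M$ on $X$. Suppose that
\begin{align}\label{few}
S\le\frac{\nu^2M^2}{4nC_2^2}.
\end{align}
By the chain rule, the Kullback--Leibler divergence between the transcripts of the algorithm on two neighboring problems is at most $SnC_2^2/(2\nu^2M^2)\le1/8$. By Pinsker's inequality, the laws of the outputs are within $1/4$ in total variation. Fix one solution $x^\circ$ as in (ii) for each problem. Each output lies within $4\epsilon$ of its own $x^\circ$ with probability at least $3/4$. The two balls of radius $4\epsilon$ must therefore meet, so neighboring selected solutions are at most $8\epsilon$ apart.

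Write the $a$-component of the solution selected at $t_j$ as $p_j\in A_{t_j}$ on the first loop, and as $Q_{t_j}p_j$ with $p_j\in A_0$ on the second. In both cases $p_j=(v_j,\sigma\chi(v_j)g(u_j))$, where $u_j=v_j-t_j$ on the first loop and $u_j=v_j$ on the second. For a constant $C_3$,
\[
\max\{\|p_{j+1}-p_j\|,\ |u_{j+1}-u_j|\}\le\epsilon'\triangleq8\epsilon+C_3/M .
\]
For small $\epsilon$ we have $\epsilon'\le\min\{1,h_0\}$.

{\bf The selected solution must move.} Both loops start from the same $v_0$. We claim that on one of them there is a block of consecutive indices on which $\chi(v_j)=1$ and over which $u_j$ changes by at least $1$.

If $|v_0|\le\pi$, use the first loop. Here $v_M=v_0$, so $u_M=u_0-2\pi$. This proves the claim if $|v_j|\le4\pi$ for all $j$. Otherwise, the last index $i$ before the first exit from $[-4\pi,4\pi]$ has $|v_i|\ge4\pi-1$, and so $|u_i-u_0|\ge(3\pi-1)-2\pi\ge1$.

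If $|v_0|>\pi$, use the second loop. Here $Qp_M=p_0$, so $v_M=-v_0$. The sequence $u_j=v_j$ crosses $[-\pi,\pi]$ in steps of length at most $1$, which again proves the claim.

The block has at most $M$ steps, so one of them satisfies $1/M\le|u_{j+1}-u_j|\le h_0$. Lemma \ref{lem:curve}(i) then gives
\[
\tfrac{\sigma}{2}M^{-q/2}\le\|p_{j+1}-p_j\|\le8\epsilon+C_3/M .
\]
But $8\epsilon\le\frac\sigma4M^{-q/2}$ by the choice of $M$, and $C_3/M<\frac\sigma4M^{-q/2}$ for small $\epsilon$ because $q<2$. This contradiction shows that \eqref{few} fails. Hence $S\ge c_1\nu^2\epsilon^{-4/q}$. \qed

\end{document}
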